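# Coarse-Grained Smoothness Controls Fine Scales in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing from observed values requires a bound on how much a function can change between nearby points. Coarse-grained smoothness bounds slopes by $L_\alpha$ only over distances of at least $\alpha$, and the known bounds pay between $2\alpha L_\alpha$ and $3\alpha L_\alpha$ at shorter distances. The simpler bound $\alpha L_\alpha$ is false in general. We ask over how much of the space it can fail, and show that the fraction is exponentially small in the dimension $D$. In every norm, and for arbitrary observations, an upper bound built from it fails by a factor above $1+\epsilon$ on at most a fraction $(1+\epsilon/2)^{-D}$ of a large domain. This is exact for the maximum norm. In Euclidean space, deleting an exponentially small set makes the bound hold with no loss, except on a doubly exponentially thin range of distances. We derive consequences for Lipschitz approximation and value iteration.

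## 1 Introduction

Reinforcement learning (RL) in continuous domains depends on inferring the values of unvisited states from those of visited ones. Many algorithms do so by assuming that the value function is Lipschitz continuous. Gottesman et al. (2021) observed that goal-based tasks violate this assumption, and proposed to constrain slopes only between points at least $\alpha$ apart. To compare two closer points they pass through a distant third point, which costs up to three times as much as a single step of length $\alpha$. They note that charging for only one such step would need further assumptions at small scales.

We show that high dimension can largely take the place of those assumptions. The one-step bound, with a small slack, holds outside an exponentially small set that does not depend on the data. We determine the largest possible volume of that set over all norms. Our main Euclidean result almost removes the slack, and uses smoothness at a single distance: if a function changes by at most $\Delta$ between points *exactly* $\alpha$ apart, then outside an exponentially small set it changes by at most $\Delta$ over essentially all shorter distances.

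## 2 Background and Notation

Let $\mathcal X\subset\mathbb R^D$ be a bounded Borel set, such as a state or state–action space, with metric $d(x,y)=\|x-y\|$ given by a norm. We write $\mathbb B$ for the open unit ball, $|S|$ for the volume of $S$, and $C$ for absolute constants that may change from line to line. Functions on $\mathcal X$ are bounded and Borel.

Our estimates involve neighborhoods of the domain. If $\mathcal X$ is convex and contains a ball of radius $\rho$, then
$$|\mathcal X+t\mathbb B|\le(1+t/\rho)^D|\mathcal X|.\tag{1}$$

### 2.1 Coarse-Grained Smoothness and Bounds

Given $\alpha,L_\alpha>0$, a function $f:\mathcal X\to\mathbb R$ is *$L_\alpha$-smooth* if
$$|f(x)-f(y)|\le L_\alpha\, d(x,y)\qquad\text{whenever }d(x,y)\ge\alpha .$$
For closer points, Gottesman et al. (2021, Sec. 6) derive the bound $L_\alpha(d(x,y)+2\alpha)$. We study the alternative that they mention and set aside, which we call the *flat bound*:
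$$|f(x)-f(y)|\le L_\alpha\max\{\alpha,d(x,y)\}.\tag{2}$$
Observing $f$ on a set $Y$ gives the corresponding upper estimate
$$\hat f_Y(x)=\inf_{y\in Y}\big[f(y)+L_\alpha\max\{\alpha,d(x,y)\}\big].$$
Lower estimates follow by replacing $f$ with $-f$.

Unlike the original bound, the flat bound is continuous and nondecreasing in the distance. It cannot be lowered at any positive distance, because the function equal to $0$ at $y$ and to $L_\alpha\max\{\alpha,d(\cdot,y)\}$ elsewhere is $L_\alpha$-smooth.

## 3 Related Work

Lipschitz bounds are widely used in RL. Ni et al. (2019) use them for exploration, and Tang et al. (2020) iterate them for off-policy evaluation. Touati et al. (2020) allow a bounded perturbation of a Lipschitz function. Ashlagi et al. (2021) relax Lipschitz continuity by averaging local slopes. Maps that are Lipschitz for large distances are also classical in Banach space theory (Benyamini and Lindenstrauss, 2000). We know of no earlier estimate for the volume on which such a map violates (2).

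Our argument for general norms uses ball carving, familiar from random partitions (Calinescu et al., 2005). It is related to the volume obstruction to padded partitions in Naor (2024). Its Euclidean refinement follows the idea of Blichfeldt (1929) of enlarging bodies and bounding their overlap.

Closest to our Euclidean theorem is work on $m_1(\mathbb R^D)$, the supremum of the densities of measurable sets with no two points at distance one. Frankl and Wilson (1981) proved exponential decay. De Oliveira Filho and Vallentin (2010) and Bachoc et al. (2015) developed Fourier bounds. The best estimates we know are
$$\tfrac14\big(2/(3\sqrt3)\big)^D\le m_1(\mathbb R^D)\le(2+o(1))^{-D},\tag{3}$$
from Davies (2026a,b), who credits the base of the lower bound to Hoffman. The proof of the upper bound passes to compact sets to open a gap around the forbidden distance. That step prompted our Lemma 1, and we claim no priority for the one-set case of the lemma.

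These results do not directly bound our exceptional sets, which may contain many pairs at distance $\alpha$. Our constraint relates two sets, where $f$ is high and where it is low. In contrast to the two-family theorem of Frankl and Rödl (1987), both sets can be large, as two distant half-spaces show. We prove instead that a small deletion separates them, for all thresholds of $f$ at once. This implies exponential decay of $m_1$, though with a weaker base than (3).

## 4 Motivating Example: A Pit Inside a Plateau

Take $\alpha=L_\alpha=1$ and let
$$f(x)=\begin{cases}-1&x=0,\\ 1&0<\|x\|<1,\\ 0&\|x\|\ge1.\end{cases}\tag{4}$$
Values differ by more than $1$ only between the pit at the origin and the plateau around it. Those points are less than $1$ apart, so $f$ is $L_\alpha$-smooth. Yet one observation in the pit makes $\hat f_Y$ too low on the entire plateau. No short-range bound below $2\alpha L_\alpha$ is therefore valid everywhere.

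Now try to fill the space with copies of this example. If a plateau rises $1+\epsilon$ above the pits, then no plateau may enter the shell between radii $1$ and $1+\epsilon$ around any pit. In high dimension, that shell is much larger than the ball it surrounds. The next section shows that this obstruction applies to every $L_\alpha$-smooth function.

## 5 Constraints on the Volume of Violations

For $\epsilon>0$, let
$$E_\epsilon=\{x\in\mathcal X: f(x)>\hat f_{\mathcal X}(x)+\epsilon\alpha L_\alpha\}.$$
Outside $E_\epsilon$ we have $f\le\hat f_Y+\epsilon\alpha L_\alpha$ for *every* set of observations $Y$, however large and however chosen.

**Theorem 1.** *Let $f$ be $L_\alpha$-smooth. For every norm, every $\epsilon>0$ and every Borel $S\subset\mathcal X$,*
$$|E_\epsilon\cap S|\le(1+\epsilon/2)^{-D}\,\big|S+\tfrac{\epsilon\alpha}{2}\mathbb B\big|.$$
*For the Euclidean norm and $\epsilon\le1$, we also have*
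$$|E_\epsilon\cap S|\le(D+1)(1+\epsilon-\epsilon^2/2)^{-D}\,|S+\epsilon\alpha\mathbb B|.$$

The proof is in Appendix A. It processes the points that cause violations from lowest value to highest. This divides the violations into pieces that can be enlarged with little or no overlap.

By (1), the failing fraction of a convex domain containing a ball of radius $\rho$ is at most
$$\left(\frac{2+\epsilon\alpha/\rho}{2+\epsilon}\right)^D.$$
This decays exponentially as soon as $\rho>\alpha$. Example (4), restricted to the unit ball, shows that it need not decay when $\rho=\alpha$.

To assess tightness without boundary effects, define
$$p(\epsilon)=\limsup_{T\to\infty}\ \sup_f\ |E_\epsilon|/T^D,$$
where $f$ ranges over the $L_\alpha$-smooth functions on $[0,T]^D$.

**Theorem 2.** *For every norm and $0<\epsilon<1$,*
$$e^{-1}(1+\epsilon)^{-D}\le p(\epsilon)\le(1+\epsilon/2)^{-D}.$$
*For the maximum norm, the upper bound is an equality in every dimension.*

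The proof is in Appendix B. The maximum norm is thus exactly the worst case, with exponential rate $\epsilon/2+O(\epsilon^2)$. By Theorem 1, the Euclidean norm has rate $\epsilon+O(\epsilon^2)$, which is the best possible to first order. In no norm does a slack much smaller than $1/D$ suffice.

## 6 Reducing the Slack in Euclidean Spaces

The examples behind Theorem 2 rely on observations that land in pits of zero volume. We now allow the exceptional set to exclude observations as well as query points. A much stronger conclusion then holds.

### 6.1 Smoothness at a Single Distance

**Theorem 3.** *Let the norm be Euclidean, let $\Delta\ge0$, and suppose that $|f(x)-f(y)|\le\Delta$ whenever $d(x,y)=\alpha$. For every $0<\epsilon\le1/2$ there is a Borel set $Z\subset\mathcal X$ with*
$$|Z|\le C D^2\log^2(D/\epsilon)\,e^{-D/8}\,|\mathcal X+3\alpha\mathbb B|$$
*such that $|f(x)-f(y)|\le\Delta$ for all $x,y\in\mathcal X\setminus Z$ with $d(x,y)\le(1-\epsilon)\alpha$.*

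The proof, in Appendix C, removes violating pairs in order of increasing length. At each length we match up as many violating points as possible, and place a thin Gaussian disk at the midpoint of each pair. Two disks can overlap substantially only if the high point of one pair is not far from the low point of the other. A Fourier estimate shows that such cross pairs are rare, because they never occur at distance exactly $\alpha$. The disks must therefore spread over exponentially more volume than the matched points occupy.

Taking $f=1_A-1_B$ and $\Delta=1$ gives a purely geometric statement. If two disjoint sets have no cross pair at distance exactly $\alpha$, then deleting $Z$ leaves them at distance at least $(1-\epsilon)\alpha$ from each other.

### 6.2 Recovering the Flat Bound

**Corollary 1.** *Let $f$ be $L_\alpha$-smooth in the Euclidean norm and let $0<\epsilon\le1/2$. There is a Borel set $Z$ with*
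$$|Z|\le C D^2\log^2(D/\epsilon)\,e^{-D/8}\,|\mathcal X+4\alpha\mathbb B|$$
*such that all $x,y\in\mathcal X\setminus Z$ satisfy (2), unless $(1-\epsilon)\alpha<d(x,y)<\alpha$. In that range they satisfy (2) up to a factor $1+\epsilon$.*

The dependence on $\epsilon$ is only logarithmic. Choosing $\epsilon=\exp(-e^{D/40})$ still gives $|Z|\le Ce^{-D/14}|\mathcal X+4\alpha\mathbb B|$. On a convex domain containing a ball of radius $100\alpha$, this is a fraction at most $Ce^{-D/32}$.

Since $Z$ is fixed, the result applies to dependent data such as trajectories. Any $N$ random points with marginal densities at most $\kappa/|\mathcal X|$ all avoid $Z$ with probability at least $1-N\kappa|Z|/|\mathcal X|$.

**Proposition 1.** *Let $K\subset\mathcal X$ be compact, with no two points at distance $\alpha$. There is an $L_\alpha$-smooth $f$ for which every set $Z$ satisfying the conclusion of Corollary 1 has $|Z|\ge|K|/2$.*

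With the lower bound in (3), this shows that the deleted fraction of a large cube cannot decay faster than exponentially. Both results are proved in Appendix D.

## 7 Implications for RL

We first compare coarse-grained smoothness with approximate Lipschitz continuity, and then use the flat bound in value iteration. The proofs are in Appendix E.

### 7.1 Distance to a Lipschitz Function

The misspecification parameter of Touati et al. (2020) is the uniform distance to a Lipschitz function. For an $L_\alpha$-smooth function it can be as large as $\alpha L_\alpha$, since (4) has a jump of $2\alpha L_\alpha$. On most of the space, half of this suffices.

**Corollary 2.** *If $f$ is $L_\alpha$-smooth in the Euclidean norm, there is an $L_\alpha$-Lipschitz function $g$ such that $|f-g|\le\alpha L_\alpha/2$ outside a set of volume at most $CD^2\log^2(2D)\,e^{-D/8}|\mathcal X+4\alpha\mathbb B|$.*

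The constant $1/2$ is optimal. Let $f$ alternate between $0$ and $\alpha L_\alpha$ on an even number of equal, sufficiently thin slabs of a cube. An $L_\alpha$-Lipschitz function cannot achieve a given smaller constant at corresponding points of two adjacent slabs, so it fails on at least half of the cube.

### 7.2 Value Iteration with Flat Bounds

Consider a Markov decision process with state space $\mathcal X$, finitely many actions, bounded reward $R$, transition kernel $T$, discount $\gamma<1$ and optimal value function $V^*$. Fix any states $s_1,\dots,s_N$. Value iteration with flat bounds is a $\gamma$-contraction, whose fixed point satisfies
$$v_i=\max_a\Big\{R(s_i,a)+\gamma\,\mathbb E_{s'\sim T(\cdot|s_i,a)}\min_j\big[v_j+L_\alpha\max\{\alpha,d(s',s_j)\}\big]\Big\}.$$

**Proposition 2.** *Let $V^*$ be $L_\alpha$-smooth in any norm. Suppose each $T(\cdot|s,a)$ is a mixture of uniform distributions on closed balls of radius at least $2\alpha$ contained in $\mathcal X$. Then, for every $i$,*
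$$v_i\ge V^*(s_i)-\frac{12}{D}\cdot\frac{\gamma\,\alpha L_\alpha}{1-\gamma}.$$
*If balls of radius $\alpha$ are allowed, the shortfall can be $\gamma\alpha L_\alpha/(1-\gamma)$ in every dimension.*

Sufficiently spread-out transitions thus make the flat bound nearly optimistic, whichever states are stored.

## 8 Conclusion

Coarse-grained smoothness assumes nothing directly about short distances, but in high dimension it nearly forces the best possible bound there. The exceptions occupy an exponentially small volume, whose worst case over norms we found exactly for arbitrary observations. These are statements about volume: an exceptional set may contain an optimal action, so they do not by themselves improve worst-case regret. We leave open the best exponential base in Theorem 3, its extension to other norms, and whether exponential decay persists at $\epsilon=0$.

# Appendix

We rescale so that $\alpha=1$ and, where it appears, $L_\alpha=1$.

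## A Proof of Theorem 1

For $y\in\mathcal X$ put
$$W(y)=\{x\in\mathcal X:\|x-y\|<1,\ f(x)>f(y)+1+\epsilon\}.$$
Pairs at distance at least $1$ satisfy (2), so $E_\epsilon=\bigcup_yW(y)$. Both conditions defining $W(y)$ are open in $(y,f(y))$. The union may therefore be restricted to a countable dense subset of the graph of $f$. By continuity of measure, it suffices to bound
$$K=S\cap\big(W(y_1)\cup\dots\cup W(y_n)\big),\qquad f(y_1)\le\dots\le f(y_n).$$

Let $K_i$ consist of the $x\in K$ for which $i$ is the least index with $\|x-y_i\|<1$. These sets partition $K$. We claim that
$$\|x-y_i\|>1+\epsilon\qquad\text{for }x\in K_j,\ i<j.\tag{5}$$
Indeed, $x\in W(y_l)$ for some $l\ge j$, so $f(x)-f(y_i)>1+\epsilon$. Also $\|x-y_i\|\ge1$ by the definition of $K_j$. Smoothness gives (5).

For $\lambda>1$ define the dilates $K_i'=y_i+\lambda(K_i-y_i)$. They lie in $S+(\lambda-1)\mathbb B$, and their volumes sum to $\lambda^D|K|$. Suppose $z\in K_i'\cap K_j'$ with $i<j$, and write
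$$z=y_i+\lambda u_i=y_j+\lambda u_j,\qquad \|u_i\|,\|u_j\|<1 .$$
Applying (5) to $x=y_j+u_j\in K_j$ gives
$$\|\lambda u_i-(\lambda-1)u_j\|>1+\epsilon.\tag{6}$$
For $\lambda=1+\epsilon/2$ this contradicts the triangle inequality. The dilates are then disjoint, which proves the first claim.

In the Euclidean case take $\lambda=1+\epsilon-\epsilon^2/2$. Then $\lambda^2+(\lambda-1)^2\le(1+\epsilon)^2$, so (6) forces $\langle u_i,u_j\rangle<0$. At most $D+1$ vectors in $\mathbb R^D$ have pairwise negative inner products. Each $z$ therefore lies in at most $D+1$ dilates, which proves the second claim. ∎

## B Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bounds, fix $\epsilon<t\le1$ and a finite set $Y\subset\mathcal X$. Let $A$ consist of the points of $\mathcal X\setminus Y$ that have some point of $Y$ at distance less than $1$, and none at a distance in $[1,1+t)$.

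Set $f=-1$ on $Y$, $f=t$ on $A$, and $f=0$ elsewhere. Values differ by more than $1$ only between $A$ and $Y$. Such a pair at distance at least $1$ is at distance at least $1+t$. Hence $f$ is $L_\alpha$-smooth, and $A\subset E_\epsilon$.

For the maximum norm take $Y=(2+t)\mathbb Z^D\cap\mathcal X$. Then $A$ contains every point of $\mathcal X\setminus Y$ at distance less than $1$ from $Y$. Its fraction of the cube tends to $(2/(2+t))^D$.

For a general norm let $m=(1+t)^D$, and let $Y$ be a Poisson process of intensity $\mu/|\mathbb B|$, where $e^{-\mu}=1-1/m$. A point at distance more than $2$ from the boundary lies in $A$ with probability
$$(1-e^{-\mu})e^{-\mu(m-1)}=\frac1m\Big(1-\frac1m\Big)^{m-1}\ge\frac1{em}.$$
Some realization has at least the expected volume. In both cases, let $T\to\infty$ and then $t\downarrow\epsilon$. ∎

## C Proof of Theorem 3

For $D\le16$ we may take $Z=\mathcal X$ by enlarging $C$. Assume $D\ge17$ and put $k=(D-1)/2\ge8$. We begin with two lemmas.

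### C.1 Sets That Miss One Distance

**Lemma 1.** *Let $A,B\subset\mathbb R^D$ be compact, with $\|a-b\|\ne1$ on $A\times B$. Let $g_1,g_2\ge0$ be bounded Borel functions vanishing outside $A$ and $B$ respectively. For every Borel $w\ge0$,*
$$\iint g_1(a)g_2(b)\,w(\|a-b\|^2)\,da\,db\le \frac{C\pi^k}{\Gamma(k+1)}\|g_1\|_{L^2}\|g_2\|_{L^2}\int_0^\infty w(s)|1-s|^k\,ds .$$

*Proof.* Normalize both $L^2$ norms to $1$. By Plancherel and Cauchy–Schwarz,
$$c(x):=\int g_1(b+x)g_2(b)\,db=\int e^{i\langle x,\xi\rangle}\,d\nu(\xi)$$
for a complex measure $\nu$ of total variation at most $1$. In polar coordinates, the left side of the lemma is $\int_0^\infty w(s)N(s)\,ds$. Here $N(s)$ is $\pi^{D/2}s^{D/2-1}/\Gamma(D/2)$ times the mean of $c$ on the sphere of radius $\sqrt s$. By compactness, $N$ vanishes near $s=1$.

Let $\Omega_m(t)$ be the mean of $\cos(t\omega_1)$ over unit vectors $\omega\in\mathbb R^m$, and define
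$$M_m(s,t)=\frac{\pi^{m/2}s^{m/2-1}}{\Gamma(m/2)}\,\Omega_m(t\sqrt s)=\pi^{m/2}\sum_{l\ge0}\frac{(-t^2/4)^l\,s^{l+m/2-1}}{l!\,\Gamma(l+m/2)} .$$
Then $N(s)=\int M_D(s,\|\xi\|)\,d\nu(\xi)$. The series shows that $\partial_sM_m=\pi M_{m-2}$ for $m\ge3$. Since $|\Omega_m|\le1$, we may differentiate under the integral. With $n=\lfloor k\rfloor$, we find that $N\in C^n(0,\infty)$ and
$$N^{(n)}(s)=\pi^n\int M_{D-2n}(s,\|\xi\|)\,d\nu(\xi).$$
Taylor's formula at $1$ gives
$$N(s)=\frac{(s-1)^n}{(n-1)!}\int_0^1(1-r)^{n-1}N^{(n)}(s_r)\,dr,\qquad s_r=1+r(s-1).\tag{7}$$

*Odd $D$.* Here $n=k$ and $M_1(s,t)=s^{-1/2}\cos(t\sqrt s)$. Since $s_r\ge1-r$, we have $|N^{(n)}(s_r)|\le\pi^k(1-r)^{-1/2}$. Thus (7) yields
$$|N(s)|\le2\pi^k|1-s|^k/k!.$$

*Even $D$.* Here $n=k-\frac12$ and $M_2(s,t)=\pi J_0(t\sqrt s)$, where $J_0$ is the Bessel function. We claim that
$$|J_0(t\sqrt u)-J_0(t)|\le C|u-1|^{1/2}\qquad(t,u>0).$$
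For $u<1/4$, this follows from $|J_0|\le1$. Otherwise, the standard estimates $|J_0(x)|,|J_0'(x)|\le Cx^{-1/2}$ bound the difference by both $Ct^{-1/2}$ and $Ct^{1/2}|u-1|$. Their geometric mean gives the claim.

Since $N^{(n)}(1)=0$, it follows that $|N^{(n)}(s_r)|\le C\pi^kr^{1/2}|1-s|^{1/2}$. Finally,
$$\frac1{(n-1)!}\int_0^1(1-r)^{n-1}r^{1/2}\,dr=\frac{\Gamma(3/2)}{\Gamma(k+1)} .$$

In both cases $|N(s)|\le C\pi^k|1-s|^k/\Gamma(k+1)$, which proves the lemma. ∎

### C.2 Matched Pairs of Nearly Equal Length

**Lemma 2.** *Let $0<\delta\le1$ and $h=4\delta/k$. Let $A_1,B_1,\dots,A_q,B_q\subset\mathcal X$ be pairwise disjoint compact sets with $|A_i|=|B_i|>0$. Suppose that*

*(i) $\|a-b\|^2<1-\delta+h$ on each $A_i\times B_i$;*

*(ii) $\|a-b\|^2\ge1-\delta$ and $\|a-b\|\ne1$ on $A_i\times B_j$ whenever $i\ge j$.*

*Then*
$$M:=\sum_i|A_i|\le CD\log(D/\delta)\,e^{-D/8}\,|\mathcal X+3\mathbb B|.$$

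*Proof.* Divide $[0,M)$ into consecutive intervals of lengths $|A_1|,\dots,|A_q|$. Choose Borel maps $u\mapsto a_u$ and $u\mapsto b_u$ that send the $i$th interval into $A_i$ and $B_i$, and push Lebesgue measure forward to volume on those sets. The proof has three parts.

**(I) Overlap of the disks.** Put $v_u=a_u-b_u$ and $m_u=(a_u+b_u)/2$. Since $h\le\delta/2$, we have $0<\|v_u\|<1$. Decompose $z-m_u$ into components $z_\parallel$ and $z_\perp$, parallel and orthogonal to $v_u$. Define
$$\psi_u(z)=e^{-2\|z-m_u\|^2/h}\ \mathbf 1\{\|z_\parallel\|\le h/2,\ \|z_\perp\|^2\le4\delta\}.$$
This function is supported in $a_u+3\mathbb B$.

The Gaussian in the $2k$ orthogonal directions has integral $(\pi h/2)^k$ and mean squared radius $kh/2=2\delta$. By Markov's inequality, the truncation keeps at least half of it. The parallel direction contributes at least $he^{-h/2}\ge h/2$. Hence
$$\int\psi_u\ge\tfrac h4(\pi h/2)^k.\tag{8}$$

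On the support of $\psi_u$, we have $|\langle z-m_u,v_u\rangle|\le h/2$. So for either endpoint $x\in\{a_u,b_u\}$,
$$\psi_u(z)\le \exp\!\Big(1+\frac{\|v_u\|^2}{2h}-\frac{2\|z-x\|^2}{h}\Big).$$
Use this with $a_u$ for $\psi_u$ and with $b_{u'}$ for $\psi_{u'}$. Writing $c=(a_u+b_{u'})/2$, we have
$$2\|z-a_u\|^2+2\|z-b_{u'}\|^2=4\|z-c\|^2+\|a_u-b_{u'}\|^2 .$$
The product $\psi_u\psi_{u'}$ is supported in a slab of width $h$. Over any such slab, $e^{-4\|z-c\|^2/h}$ has integral at most $h(\pi h/4)^k$. By (i),
$$\int\psi_u\psi_{u'}\le e^3\,h(\pi h/4)^k\exp\!\Big(\frac{1-\delta-\|a_u-b_{u'}\|^2}{h}\Big).$$

Let $\phi_u=\psi_u/\int\psi_u$. Combining the last estimate with (8) and (ii) gives, for $u\ge u'$,
$$\langle\phi_u,\phi_{u'}\rangle\le w(\|a_u-b_{u'}\|^2),\qquad w(s)=\frac{16e^3}{h(\pi h)^k}\,e^{(1-\delta-s)/h}\,\mathbf 1\{s\ge1-\delta\}.\tag{9}$$

**(II) Ordered sets of indices.** Let $I,J\subset[0,M)$ be Borel sets such that $u\ge u'$ for all $u\in I$ and $u'\in J$. For some index $i$, the points $a_u$ with $u\in I$ lie in $\bigcup_{l\ge i}A_l$, and the points $b_{u'}$ with $u'\in J$ lie in $\bigcup_{l\le i}B_l$. By (ii), these two compact sets have no cross pair at distance $1$.

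The images of Lebesgue measure on $I$ and $J$ under these maps have densities at most $1$. Their $L^2$ norms are therefore at most $|I|^{1/2}$ and $|J|^{1/2}$. Splitting the integral at $s=1$, we also have
$$\frac{\pi^k}{\Gamma(k+1)}\int_0^\infty w(s)|1-s|^k\,ds\le16e^3\Big(\frac{(\delta/h)^k}{\Gamma(k+1)}+e^{-\delta/h}\Big)\le32e^3e^{-k/4}.$$
The last step uses $\delta/h=k/4$, $\Gamma(k+1)\ge(k/e)^k$ and $e/4<e^{-1/4}$. Lemma 1 and (9) now give
$$\int_I\int_J\langle\phi_u,\phi_{u'}\rangle\,du'\,du\le\theta\sqrt{|I||J|},\qquad\theta=Ce^{-D/8}.\tag{10}$$

**(III) Summation.** Let $Q$ be a cube of side $D$, and put $U=\{u:a_u\in Q\}$. Then $|U|\le D^D$. Split $U$ at its median, and repeat on each half for $n$ levels.

Level $l$ creates $2^{l-1}$ pairs of sibling sets, each set having measure $2^{-l}|U|$. Apply (10) to every such pair, and use $\langle\phi_u,\phi_{u'}\rangle\le\sup w$ within the final sets. By symmetry of the inner product,
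$$\Big\|\int_U\phi_u\,du\Big\|_{L^2}^2\le\big(n\theta+2^{-n}|U|\sup w\big)|U|.$$
Since $\sup w\le C(D/\delta)^D$, some $n\le CD\log(D/\delta)$, independent of $Q$, makes the right side at most $(n+1)\theta|U|$.

The function $\int_U\phi_u\,du$ has integral $|U|$. It vanishes outside $(\mathcal X+3\mathbb B)\cap Q^+$, where $Q^+$ is the concentric cube of side $D+6$. Cauchy–Schwarz yields
$$|U|\le(n+1)\theta\,|(\mathcal X+3\mathbb B)\cap Q^+|.$$
Integrating over all translates of $Q$ gives
$$D^DM\le(n+1)\theta\,(D+6)^D|\mathcal X+3\mathbb B|.$$
The lemma follows from $(1+6/D)^D\le e^6$. ∎

### C.3 Removing Violations by Length

Call $(a,b)$ *bad* if $f(a)-f(b)>\Delta$. By assumption, no bad pair has length $1$. Put $\delta_j=(1-4/k)^j$. We construct Borel sets $\mathcal X=X_0\supset X_1\supset\cdots$ such that
$$X_j\text{ contains no bad pair with }\|a-b\|^2<1-\delta_j.\tag{11}$$
For $j=0$ this is vacuous.

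Given $X_j$, call $(A,B)$ a *block* if $A$ and $B$ are compact subsets of $X_j$ of equal positive volume and
$$\inf_Af>\sup_Bf+\Delta,\qquad \|a-b\|^2<1-\delta_{j+1}\ \text{ on }A\times B .$$
By Zorn's lemma there is a maximal family of blocks whose sets are all disjoint. It is countable, because the volumes are positive.

Order any finite subfamily by increasing $\sup_Bf$. For $i\ge j'$, every pair in $A_i\times B_{j'}$ is bad. Such a pair cannot have length $1$, and by (11) its squared length is at least $1-\delta_j$. Lemma 2 therefore applies with $\delta=\delta_j$, since $\delta_{j+1}=\delta-h$. The union of the whole family thus has volume at most
$$CD\log(D/\delta_j)\,e^{-D/8}|\mathcal X+3\mathbb B|.\tag{12}$$

Let $X'$ be $X_j$ with this union removed. Push volume on $X'$ forward by $x\mapsto(x,f(x))$. Let $X_{j+1}$ consist of the $x\in X'$ for which $(x,f(x))$ lies in the support of the resulting measure. Then $X_{j+1}$ is Borel and $|X'\setminus X_{j+1}|=0$.

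Suppose $X_{j+1}$ contained a bad pair $(a,b)$ with $\|a-b\|^2<1-\delta_{j+1}$. Both defining inequalities are strict, so they hold with a uniform margin near $(a,f(a))$ and $(b,f(b))$. The corresponding subsets of $X'$ have positive volume. They contain compact subsets of equal positive volume, which form a new block. This contradicts maximality and proves (11) for $j+1$.

Stop at the first $j_*$ with $\delta_{j_*}\le\epsilon$, and set $Z=\mathcal X\setminus X_{j_*}$. Since $(1-\epsilon)^2<1-\delta_{j_*}$, no bad pair of length at most $1-\epsilon$ remains. There are $j_*\le1+(k/4)\log(1/\epsilon)$ stages, each with $\delta_j>\epsilon$. Summing (12) proves the theorem. ∎

## D Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Put $\beta=(1-\epsilon/2)^{-1}$, so that $1\le\beta\le\min\{1+\epsilon,4/3\}$. Apply Theorem 3 twice. With distance $1$, $\Delta=1$ and parameter $\epsilon$, it bounds differences by $1$ at distances up to $1-\epsilon$. With distance $\beta$, $\Delta=\beta$ and parameter $\epsilon/2$, it bounds differences by $1+\epsilon$ at distances up to $1$. Delete both exceptional sets. Smoothness covers all larger distances. ∎

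*Proof of Proposition 1.* By compactness, $K$ has no distance in $[1,1+\eta]$ for some $0<\eta\le1$. Partition $K$ into finitely many Borel pieces of diameter at most $1/2$, and split each into two halves of equal volume. Let $f=(1+\eta)/2$ on one half of each piece, $f=-(1+\eta)/2$ on the other, and $f=0$ outside $K$.

Values differ by more than $1$ only within $K$, where the gap in distances ensures smoothness. Any two points from opposite halves of a piece violate (2) at distance at most $1-\epsilon$. So $Z$ must contain an entire half of every piece. ∎

## E Proofs of Corollary 2 and Proposition 2

*Proof of Corollary 2.* Corollary 1 with $\epsilon=1/2$ gives $|f(x)-f(y)|\le1+d(x,y)$ outside $Z$. We may assume $\mathcal X\setminus Z$ is nonempty. Following McShane (1934), set
$$g(x)=\tfrac12+\inf_{y\in\mathcal X\setminus Z}\,[f(y)+d(x,y)].$$
This function is $1$-Lipschitz. For $x\in\mathcal X\setminus Z$, the infimum lies between $f(x)-1$ and $f(x)$. ∎

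*Proof of Proposition 2.* Take $f=V^*$ and let $\zeta=\max\{f-\hat f_{\mathcal X},0\}$. Let $S\subset\mathcal X$ be a closed ball of radius at least $2$.

For each $x\in S$ there is $z\in S$ with $d(x,z)=2$. If $d(x,y)<1$, then $1<d(y,z)<3$, so $f(x)-f(y)\le5$. Hence $\zeta\le4$ on $S$. For $0<\epsilon\le4$, Theorem 1 gives
$$\frac{|\{\zeta>\epsilon\}\cap S|}{|S|}\le\Big(\frac{1+\epsilon/4}{1+\epsilon/2}\Big)^D\le e^{-\epsilon D/12}.$$
Integrating in $\epsilon$ and averaging over balls gives $\mathbb E\,\zeta(s')\le12/D$ for every transition.

Let $G=\max_j(V^*(s_j)-v_j)$. For every $s'$,
$$\min_j\big[v_j+\max\{1,d(s',s_j)\}\big]\ge V^*(s')-\zeta(s')-G .$$
Comparing the fixed-point equation with the Bellman equation gives $G\le\gamma(G+12/D)$, which is the first claim.

For the second, let $f$ be the function in (4). Use one action, a next state uniform on the unit ball, and reward $f(s)-\gamma$. Then $V^*=f$. If the only stored state is $s_1=0$, the fixed point satisfies $v_1=-1-\gamma+\gamma(v_1+1)$. Therefore $V^*(0)-v_1=\gamma/(1-\gamma)$. ∎
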